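\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{THEOREM}
\newtheorem{lemma}{LEMMA}
\newcommand{\T}{\top}
\newcommand{\wh}{\widehat}
\newcommand{\cL}{\mathcal L}
\newcommand{\cR}{\mathcal R}
\newcommand{\cN}{\mathcal N}
\newcommand{\cP}{\mathcal P}
\newcommand{\pf}[1]{\medskip\noindent{\bf Proof of #1.}\ }

\begin{document}
\begin{frontmatter}

\title{Optimal forecasting in high-dimensional censored regression without regularity conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
How accurately can a survival time be forecast in the sparse semiparametric accelerated failure time model? We answer this question assuming nothing but the model. The covariates, the error distribution and the covariate-dependent censoring mechanism are all arbitrary. We construct a tuning-free forecast of the conditional survival curve and measure its error uniformly in time up to each subject's censoring time. With $n$ subjects and $p$ predictors, of which $d\ge1$ are active, the mean squared error is at most a universal constant times $\{d\log(pn)+\log^4n\}/n$. In ultrahigh dimensions this is the minimax order, and it equals the order for uncensored Gaussian regression. The bound extends to an oracle inequality for misspecified models and gives the minimax rate for restricted mean survival times. For the unrestricted conditional mean, with Gaussian covariates and a study of finite length, the minimax rate is $(d/n)^{\min(1,2R^2)}$ up to subpolynomial factors, where $R^2$ measures the explained variation. The procedure is a combinatorial search, and the results concern statistical accuracy only.
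\end{abstract}
\end{frontmatter}

\section{Introduction}\label{s1}

Survival times must often be forecast from far more predictors than subjects. The semiparametric accelerated failure time (AFT) model suits this purpose because it describes the time itself and specifies neither the error distribution nor the censoring mechanism. Yan et al. (2021) adopt this model with ultrahigh-dimensional predictors and covariate-dependent censoring. They screen the predictors, average small models in the manner of Ando and Li (2014), and forecast restricted means through the Kaplan--Meier curve of the residuals. Their optimality theorem compares the selected weights with the best weights. Its proof takes as inputs nearly parametric rates for a pilot estimator and for Kaplan--Meier tail means. Two underlying questions remain: how well can any method forecast in this model, and which conditions are really needed?

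In fixed dimension, the estimator of Buckley and James (1979) and the rank estimators were analyzed by Ritov (1990), Tsiatis (1990), Lai and Ying (1991) and Ying (1993). This theory is asymptotic. It typically requires a smooth error density, a smooth censoring distribution, bounded or light-tailed covariates and a nonsingular slope matrix; Kong and Yu (2007) treat some discontinuous cases. Under similar smoothness conditions, Ding and Nan (2015) proved that the conditional mean can be estimated consistently from finite follow-up when the covariates are unbounded.

In high dimensions, penalized AFT estimators were proposed by Wang et al. (2008), Cai, Huang, and Tian (2009) and Suder and Molstad (2022), among others. Cheng et al. (2022) give finite-sample bounds under sub-Gaussian errors and sparse eigenvalue conditions. M\"uller and van de Geer (2016) obtain the rate $d\log(p)/n$ when all censoring times are observed, the design is bounded and satisfies a compatibility condition, and the error density is Lipschitz. Optimality results for selection and averaging include those of Kele\c{s}, van der Laan, and Dudoit (2004), which rely on estimated nuisance distributions, and He et al. (2023), which concern a rank criterion.

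Assumption-free bounds are known in two special cases. Without covariates, the Kaplan--Meier estimator obeys a Dvoretzky--Kiefer--Wolfowitz inequality with universal constants (Bitouz\'e, Laurent, and Massart 1999). Without censoring and with Gaussian errors, the sparse rate is attainable for every design (Rigollet and Tsybakov 2011). In related recent work, Compton and Schramm (2026) adapt to an unknown error law in uncensored regression, and Bladt et al. (2026) estimate stochastically ordered survival curves at nonparametric rates. We know of no result showing that survival curves can be forecast uniformly over the whole AFT model at any rate, even with one covariate.

This article makes three contributions. First, we prove a finite-sample bound of the sparse parametric order that holds for every design, every error distribution and every censoring mechanism. It needs no density, moment, eigenvalue, positivity or identifiability condition, and it yields an oracle inequality under misspecification. Second, we show that the bound is minimax for survival curves and restricted means in ultrahigh dimensions. Third, we find the minimax exponent for the conditional mean in the finite follow-up setting of Ding and Nan (2015) with a Gaussian design. The sparsity turns out to affect even the one-dimensional intercept.

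Section \ref{s2} describes the model and outlines the procedure. Section \ref{s3} defines the estimator and states the main theorem. Section \ref{s4} treats optimality and the forecasting of means, and Section \ref{s5} concludes. The proofs are in the Appendix.

\section{Models and Methods}\label{s2}

There are $n\ge8$ independent subjects. Subject $i$ has covariates $X_i\in\mathbb R^p$, a log survival time $Y_i\in\mathbb R$ and a log censoring time $C_i\in(-\infty,\infty]$. We observe $X_i$, $Y_i^*=Y_i\wedge C_i$ and $\delta_i=I(Y_i\le C_i)$. The model is the following.

\begin{itemize}
\item[(C1)] $Y_i=X_i^\T\beta_0+\epsilon_i$, where the $\epsilon_i$ have a common distribution $F$ and $\epsilon_i$ is independent of $(X_i,C_i)$.
\end{itemize}

Let $d=\|\beta_0\|_0$ be the number of nonzero coefficients and let $S_0=1-F$. The law $P_i$ of $(X_i,C_i)$ is arbitrary and may depend on $i$, so both fixed and random designs are covered. Write $S_i(t\mid x)=P(Y_i>t\mid X_i=x)$, which equals $S_0(t-x^\T\beta_0)$ under (C1). The loss of a forecast $\wh S$ is
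\begin{equation}\label{loss}
\cL(\wh S)=\frac1n\sum_{i=1}^n\int\sup_{t\le c}\{\wh S(t\mid x)-S_i(t\mid x)\}^2\,dP_i(x,c).
\end{equation}
For a random design, this is the mean squared value of the largest error made for a new subject during the period for which that subject would be followed. Some restriction on $t$ is necessary, since the right tail of $F$ need not be identified.

An accurate estimate of $\beta_0$ is not enough to make (\ref{loss}) small. Let $p=1$, $X\sim N(0,1)$ and $\beta_0=0$. Let $\epsilon$ be uniform on $\{0,1\}$ and $C$ uniform on $\{0,\infty\}$, with $X,\epsilon,C$ independent. Any $b$ with $0<|b|\max_i|X_i|<1/2$ puts the failures and censorings at time $0$ in random order. The Kaplan--Meier curve of the residuals at $1/2$ then converges to $4^{-2/3}\approx0.40$, whereas $S_0(1/2)=0.5$. Thus an arbitrarily small error in the coefficients can create dependent censoring of the residuals. We therefore choose the coefficients by looking for such dependence directly.

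\medskip\noindent{\it Step 1:} Select the coefficients.

Among finitely many candidates, choose $\wh\beta$ so that no Cox regression of low complexity finds structure in the residuals. Section \ref{s3} gives the definition.

\medskip\noindent{\it Step 2:} Form the forecast.

Let $\wh S_0$ be the ordinary Kaplan--Meier curve of $(Y_i^*-X_i^\T\wh\beta,\delta_i)$, held constant after the largest residual. Set $\wh S(t\mid x)=\wh S_0(t-x^\T\wh\beta)$.

\section{Risk-Set Panel Criterion}\label{s3}

\subsection{Estimation method}

For $b\in\mathbb R^p$, put $r_i(b)=Y_i^*-X_i^\T b$, $r_0(b)=-\infty$ and $\cR_b(u)=\{i\ge1:r_i(b)\ge u\}$. A direction $\gamma\in\mathbb R^p$ ranks the subjects by increasing $X_i^\T\gamma$, with ties broken by $i$.

Given a ranking, a {\it panel} is specified by a size $k\in\{1,\ldots,n\}$, a band of ranks $(a,a']$ and a window $(r_j(b),r_{j'}(b)]$, where $a,a',j,j'\in\{0,\ldots,n\}$. At a time $u$ in the window, the panel $\cP(u)$ consists of the first $k$ members of $\cR_b(u)$ in the band, or of all of them if there are fewer than $k$. Outside the window it is empty. A member who fails or is censored is thus replaced by the next subject in line.

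A {\it contrast} consists of a ranking generated by some $\gamma$ with $\|\gamma\|_0\le s$, together with $K$ panels for this ranking and coefficients $\alpha_q\in\{\pm1/j:1\le j\le n^3\}$. Here $s,K\ge1$. It defines
$$\phi_i(u)=\sum_{q=1}^K\alpha_qI\{i\in\cP_q(u)\},\quad\text{truncated to }[-1/2,1/2],$$
and has penalty ${\rm pen}(\phi)=3s\log(pn)+10K\log n$. With relative risks $w_i(u)=1/\{1-\phi_i(u)\}$, the log partial likelihood ratio (Cox 1972) is
$$\ell(b,\phi)=\sum_{i=1}^n\delta_i\log\frac{w_i(r_i(b))}{\bar w(r_i(b))},$$
where $\bar w(u)$ is the average of $w_j(u)$ over $\cR_b(u)$. Our criterion is
$$\Gamma(b)=\max\Big[0,\ \sup_\phi\{\ell(b,\phi)-{\rm pen}(\phi)\}\Big].$$
Since $\ell\le n\log3$, only finitely many contrasts matter.

The criterion depends on $b$ only through the order of the residuals, including ties, so a finite list of candidates suffices. For $A\subset\{1,\ldots,p\}$, consider the linear forms
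\begin{equation}\label{forms}
\theta_0\qquad\text{and}\qquad\theta_0(Y_i^*-Y_j^*)-(X_i-X_j)^\T\theta,\quad i<j,
\end{equation}
in a scalar $\theta_0$ and a vector $\theta$ supported on $A$. A {\it label} consists of $A$ and at most $|A|+1$ equations, each setting one of these forms equal to $-1$, $0$ or $1$. If the system is solvable and its solution of least Euclidean norm has $\theta_0>0$, the label produces the candidate $b=\theta/\theta_0$. We let $\wh\beta$ minimize
\begin{equation}\label{crit}
\Gamma(b)+|A|\log(pn)
\end{equation}
over all candidates, breaking ties by a fixed order of the labels.

Several ingredients have precedents. Estimation through families of tests underlies regression depth (Rousseeuw and Hubert 1999) and the estimators of Birg\'e (2006). The penalty is a code length in the sense of Barron and Cover (1991), and the labels are a sample compression scheme (Floyd and Warmuth 1995). Covariate ranks within risk sets appear in Jones and Crowley (1989), and panels resemble life testing with replacement (Epstein and Sobel 1953).

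\subsection{Theoretical property}

For a vector $\beta$ and a distribution $G$, let $\mathcal K(\beta,G)$ denote the Kullback--Leibler divergence of the true law of $(Y_i^*,\delta_i)$ given $(X_i,C_i)$ relative to the law implied by the AFT model $(\beta,G)$, averaged over $P_i$ and over $i$.

\begin{theorem}\label{t1}
There is a universal constant $B$ with the following properties.
\begin{itemize}
\item[(i)] Under (C1), for every $\xi>0$, with probability at least $1-e^{-\xi}$,
$$\cL(\wh S)\le B\,\frac{(d+1)\log(pn)+\log^4n+\xi}{n}.$$
\item[(ii)] (Oracle Inequality) If (C1) is replaced by the assumption that $Y_i$ and $C_i$ are independent given $X_i$, then
$$E\cL(\wh S)\le B\inf_{\beta,G}\Big\{\mathcal K(\beta,G)+\frac{(\|\beta\|_0+1)\log(pn)+\log^4n}{n}\Big\}.$$
\end{itemize}
\end{theorem}

The error law may be discrete, singular or without moments. The covariates may be collinear or heavy-tailed, and the censoring law may vary with all $p$ of them in any measurable way. The procedure does not use $d$.

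Part (ii) applies to model averaging. Let $X_i$ hold $p$ candidate forecasts fitted on separate data, regarded as fixed. If $Y_i\sim N(\mu_i,\sigma^2)$ with arbitrary means, then for every intercept $\alpha$ and weight vector $\omega$,
$$\mathcal K(\omega,N(\alpha,\sigma^2))\le\frac1{2n\sigma^2}\sum_i(\mu_i-\alpha-X_i^\T\omega)^2,$$
because censoring cannot increase divergence. The forecast therefore competes with all weights, of any sign and sum, without a pilot estimator or a censoring model. The leading constant is not one.

The proof rests on a monotonicity property of panels. Rank the subjects in the direction $\beta_0-b$. The cumulative hazards of their residuals then decrease with rank, although their hazard rates need not be ordered and need not exist. A departing panel member is always replaced by someone with a smaller cumulative hazard. Hence censoring cannot conceal the excess hazard that a panel has accumulated. A dyadic tree of panels turns this observation into a bound on the largest error for each subject.

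\section{Optimal Forecasting of Mean Survival Times}\label{s4}

\subsection{Restricted means and minimax optimality}

For a horizon $\tau>0$, the restricted mean survival time under (C1) and its forecast are
$$u(x)=\int_0^\tau S_0(\log t-x^\T\beta_0)\,dt,\qquad\wh u(x)=\int_0^\tau\wh S(\log t\mid x)\,dt.$$
Write $\|f\|^2=n^{-1}\sum_i\int f(x)^2dP_i(x,c)$. If $P(C_i\ge\log\tau\mid X_i)\ge\pi>0$ for all $i$, the definition of the loss gives
\begin{equation}\label{rmst}
\|\wh u-u\|^2\le\tau^2\cL(\wh S)/\pi.
\end{equation}

\begin{theorem}\label{t2}
Let $1\le d\le p/4$, $0<\pi\le1$ and $d\log(p/d)\le n\pi$. For every estimator $\widetilde u$ there is a model satisfying (C1), with $d$ active predictors, Gaussian covariates and errors, and $P(C_i\ge\log\tau\mid X_i)\ge\pi$, in which
$$E\|\widetilde u-u\|^2\ge c\,\tau^2\frac{d\log(p/d)}{n\pi}.$$
Here $c>0$ is universal. Likewise, every forecast $\widetilde S$ has $E\cL(\widetilde S)\ge c\,d\log(p/d)/n$ in some uncensored model of this kind.
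\end{theorem}

Suppose that $p\ge n$, $d\le p^{1-\kappa}$ for a fixed $\kappa>0$, and $\log^4n\le d\log p\le n\pi$. Then Theorems \ref{t1} and \ref{t2} agree up to constants. The minimax rates are $d\log(p)/n$ for survival curves and $\tau^2d\log(p)/(n\pi)$ for restricted means. In this range, ignorance of the design, the error law and the censoring mechanism costs only a constant factor.

\subsection{The conditional mean under finite follow-up}

The conditional mean $\mu(x)=x^\T\beta_0+E\epsilon$ depends on the tail of $F$, so it cannot be forecast without further conditions. Take the length of the study as the unit of time, and fix $v,\sigma>0$.

\begin{itemize}
\item[(C2)] The subjects are identically distributed, and (i) $X$ is centered Gaussian with ${\rm var}(X^\T\beta_0)\ge v^2$; (ii) $P(|\epsilon|>t)\le2\exp\{-t^2/(2\sigma^2)\}$ for $t>0$; (iii) $C\le0$ and $P(C=0\mid X)\ge1/2$.
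\end{itemize}

The covariance matrix and the timing of dropout are otherwise unrestricted. Define
$$R^2=\frac{v^2}{v^2+\sigma^2},\qquad\wh\mu(x)=x^\T\wh\beta+\int_{-\log n}^{\log n}\{\wh S_0(t)-I(t<0)\}\,dt.$$

\begin{theorem}\label{t3}
Let $\log p\le n^{o(1)}$ and $1\le d\le\min(p,n^{1-\kappa})$ for a fixed $\kappa>0$. The following hold as $n\to\infty$ over the models that satisfy (C1)--(C2) and have at most $d$ active predictors.
\begin{itemize}
\item[(i)] Uniformly over these models, with probability at least $1-1/n$,
$$\|\wh\mu-\mu\|^2\le n^{o(1)}(d/n)^{\min(1,2R^2)}.$$
\item[(ii)] For every estimator $\widetilde\mu$ there is such a model in which, with probability at least $1/4$,
$$\|\widetilde\mu-\mu\|^2\ge n^{-o(1)}(d/n)^{\min(1,2R^2)}.$$
\end{itemize}
\end{theorem}

A study of finite length thus attains the exponent of uncensored regression exactly when $R^2\ge1/2$. Rates governed by the relative tails of covariates and errors are familiar from other irregularly identified problems (Khan and Tamer 2010). The role of $d$ is a feature of the present one. When $R^2<1/2$ the intercept is the dominant source of error, yet its effective sample size is $n/d$. The proof shows that the uncertainty in $d$ coefficients can hide the order of failures and dropouts among about $d$ extreme residuals.

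\section{Conclusions}\label{s5}

Survival curves in the sparse AFT model can be forecast over the period of follow-up without any of the usual regularity conditions. In ultrahigh dimensions the rate is that of uncensored Gaussian regression. The same forecast is rate-optimal for restricted means and, under (C2), attains the optimal exponent for the conditional mean.

Two matters remain open. We do not know whether the additive term $\log^4n$ can be removed. Also, minimizing (\ref{crit}) is impractical at realistic sizes, and we report no numerical study. For arbitrary designs there is a computational barrier to optimal sparse estimators even without censoring (Zhang, Wainwright, and Jordan 2014). It would be useful to attain Theorem \ref{t1} in polynomial time for well-conditioned designs.

\section*{References}
\begin{description}
\item Ando, T., and Li, K. C. (2014), ``A Model-Averaging Approach for High-Dimensional Regression,'' {\sl Journal of the American Statistical Association}, 109, 254--265.
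\item Barron, A. R., and Cover, T. M. (1991), ``Minimum Complexity Density Estimation,'' {\sl IEEE Transactions on Information Theory}, 37, 1034--1054.
\item Birg\'e, L. (2006), ``Model Selection via Testing: An Alternative to (Penalized) Maximum Likelihood Estimators,'' {\sl Annales de l'Institut Henri Poincar\'e B}, 42, 273--325.
\item Bitouz\'e, D., Laurent, B., and Massart, P. (1999), ``A Dvoretzky--Kiefer--Wolfowitz Type Inequality for the Kaplan--Meier Estimator,'' {\sl Annales de l'Institut Henri Poincar\'e B}, 35, 735--763.
\item Bladt, M., Henzi, A., van den Heuvel, B., and Ziegel, J. (2026), ``Survival Isotonic Distributional Regression,'' arXiv:2608.02914.
\item Buckley, J., and James, I. (1979), ``Linear Regression with Censored Data,'' {\sl Biometrika}, 66, 429--436.
\item Cai, T., Huang, J., and Tian, L. (2009), ``Regularized Estimation for the Accelerated Failure Time Model,'' {\sl Biometrics}, 65, 394--404.
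\item Cheng, C., Feng, X., Huang, J., Jiao, Y., and Zhang, S. (2022), ``$\ell_0$-Regularized High-Dimensional Accelerated Failure Time Model,'' {\sl Computational Statistics \& Data Analysis}, 170; arXiv:2002.03318.
\item Compton, S., and Schramm, T. (2026), ``Algorithms for Adaptive and Heteroskedastic Linear Regression at the Computational Threshold,'' arXiv:2608.18402.
\item Cox, D. R. (1972), ``Regression Models and Life-Tables,'' {\sl Journal of the Royal Statistical Society}, Series B, 34, 187--220.
\item Ding, Y., and Nan, B. (2015), ``Estimating Mean Survival Time: When Is It Possible?'' {\sl Scandinavian Journal of Statistics}, 42, 397--413.
\item Epstein, B., and Sobel, M. (1953), ``Life Testing,'' {\sl Journal of the American Statistical Association}, 48, 486--502.
\item Floyd, S., and Warmuth, M. (1995), ``Sample Compression, Learnability, and the Vapnik--Chervonenkis Dimension,'' {\sl Machine Learning}, 21, 269--304.
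\item Gill, R. D., and Johansen, S. (1990), ``A Survey of Product-Integration with a View Toward Application in Survival Analysis,'' {\sl The Annals of Statistics}, 18, 1501--1555.
\item He, B., Ma, S., Zhang, X., and Zhu, L. X. (2023), ``Rank-Based Greedy Model Averaging for High-Dimensional Survival Data,'' {\sl Journal of the American Statistical Association}, 118.
\item Jones, M. P., and Crowley, J. (1989), ``A General Class of Nonparametric Tests for Survival Analysis,'' {\sl Biometrics}, 45, 157--170.
\item Kele\c{s}, S., van der Laan, M., and Dudoit, S. (2004), ``Asymptotically Optimal Model Selection Method with Right Censored Outcomes,'' {\sl Bernoulli}, 10, 1011--1037.
\item Khan, S., and Tamer, E. (2010), ``Irregular Identification, Support Conditions, and Inverse Weight Estimation,'' {\sl Econometrica}, 78, 2021--2042.
\item Kong, F., and Yu, Q. (2007), ``Asymptotic Distributions of the Buckley--James Estimator under Nonstandard Conditions,'' {\sl Statistica Sinica}, 17, 341--360.
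\item Lai, T. L., and Ying, Z. (1991), ``Large Sample Theory of a Modified Buckley--James Estimator for Regression Analysis with Censored Data,'' {\sl The Annals of Statistics}, 19, 1370--1402.
\item Massart, P. (2007), {\sl Concentration Inequalities and Model Selection}, Springer, Berlin.
\item M\"uller, P., and van de Geer, S. (2016), ``Censored Linear Model in High Dimensions,'' {\sl TEST}, 25, 75--92.
\item Rigollet, P., and Tsybakov, A. (2011), ``Exponential Screening and Optimal Rates of Sparse Estimation,'' {\sl The Annals of Statistics}, 39, 731--771.
\item Ritov, Y. (1990), ``Estimation in a Linear Regression Model with Censored Data,'' {\sl The Annals of Statistics}, 18, 303--328.
\item Rousseeuw, P. J., and Hubert, M. (1999), ``Regression Depth,'' {\sl Journal of the American Statistical Association}, 94, 388--402.
\item Suder, P. M., and Molstad, A. J. (2022), ``Scalable Algorithms for Semiparametric Accelerated Failure Time Models in High Dimensions,'' {\sl Statistics in Medicine}, 41, 933--949.
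\item Tsiatis, A. A. (1990), ``Estimating Regression Parameters Using Linear Rank Tests for Censored Data,'' {\sl The Annals of Statistics}, 18, 354--372.
\item Wang, S., Nan, B., Zhu, J., and Beer, D. G. (2008), ``Doubly Penalized Buckley--James Method for Survival Data with High-Dimensional Covariates,'' {\sl Biometrics}, 64, 132--140.
\item Yan, X., Wang, H., Wang, W., Xie, J., Ren, Y., and Wang, X. (2021), ``Optimal Model Averaging Forecasting in High-Dimensional Survival Analysis,'' {\sl International Journal of Forecasting}, 37; arXiv:1612.08365.
\item Ying, Z. (1993), ``A Large Sample Study of Rank Estimation for Censored Regression Data,'' {\sl The Annals of Statistics}, 21, 76--99.
\item Zhang, Y., Wainwright, M. J., and Jordan, M. I. (2014), ``Lower Bounds on the Performance of Polynomial-Time Algorithms for Sparse Linear Regression,'' {\sl Proceedings of the 27th Conference on Learning Theory}, 921--948.
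\end{description}

\appendix
\section*{Appendix}
\renewcommand{\theequation}{A.\arabic{equation}}
\setcounter{equation}{0}

Assume (C1) unless stated otherwise. The letter $B$ denotes universal constants that may change from line to line. Put
$$\Lambda(t)=\int_{(-\infty,t]}\frac{dF(u)}{S_0(u-)},\quad Q(y)=\inf\{t:\Lambda(t)\ge y\},\quad\Xi=(d+1)\log(pn)+\xi.$$
For a given $b$, write $r_i=r_i(b)$, $z_i=X_i^\T(\beta_0-b)$ and $\Lambda_i(u)=\Lambda(u-z_i)$. For nonrandom $b$, $\Lambda_i$ is the conditional cumulative hazard of $Y_i-X_i^\T b$. The Nelson--Aalen estimator
$$H(u)=\sum_{i:\,r_i\le u}\frac{\delta_i}{|\cR_b(r_i)|}$$
satisfies $H\le1+\log n$. When $b=\wh\beta$, the product integral of $1-dH$ is $\wh S_0$. Cumulative hazards are right-continuous, vanish at $-\infty$, and have jumps of size at most one.

\begin{lemma}\label{l1}
Some candidate with $|A|=d$ has $\Gamma(b)=\Gamma(\beta_0)$. There are at most $p^k(2n^2)^{k+1}$ labels with $|A|=k$, and at most $(2pn^2)^s$ rankings generated by directions with $\|\gamma\|_0\le s$.
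\end{lemma}

\pf{Lemma \ref{l1}}
Consider a pattern of signs in $\{-,0,+\}$ attained by $N$ linear forms on $\mathbb R^k$. By scaling, the polyhedron on which the forms are respectively $\le-1$, $=0$ and $\ge1$ is nonempty. Its point of least norm lies in the span of the active constraints. Choosing a basis among these constraints shows that this point is the least-norm solution of at most $k$ equations with right sides in $\{-1,0,1\}$. In particular there are at most $(3N+1)^k$ patterns.

Apply this to the pattern of the forms (\ref{forms}) at $(\theta,\theta_0)=(\beta_0,1)$, with $A$ the support of $\beta_0$. The resulting candidate orders the residuals exactly as $\beta_0$ does. The count of labels follows from $3\{\binom n2+1\}+1\le2n^2$. The count of rankings follows by using the forms $(X_i-X_j)^\T\gamma$ on each support. \qed

\begin{lemma}\label{l2}
Let $e_i$ be independent with cumulative hazards $\Lambda_i$, let $c_i$ be constants, and put $N_i(u)=I(e_i\le u\wedge c_i)$ and $A_i(u)=\Lambda_i(u\wedge e_i\wedge c_i)$. If the $g_i$ are bounded and predictable for the filtration of all the $N_i$, then
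$$E\exp\Big\{\sum_i\int g_i\,dN_i-\sum_i\int(e^{g_i}-1)\,dA_i\Big\}\le1.$$
In particular, $Ee^{\Lambda(\epsilon)/2}\le2$.
\end{lemma}

\pf{Lemma \ref{l2}}
This is the usual exponential inequality for counting processes, and we check that common atoms do no harm. Let $M_i=N_i-A_i$. Let $Z_i$ be $\exp(\int g_idN_i)$ divided by the product integral of $1+(e^{g_i}-1)dA_i$. Then $dZ_i=Z_{i-}f_i\,dM_i$, where $f_i=(e^{g_i}-1)/\{1+(e^{g_i}-1)\Delta A_i\}$ is bounded and predictable. Hence $Z=\prod_iZ_i$ satisfies
$$dZ=Z_-\sum_{\mathcal I\ne\emptyset}\Big(\prod_{i\in\mathcal I}f_i\Big)dM_{\mathcal I},$$
where $M_{\{i\}}=M_i$ and $M_{\mathcal I}(t)=\sum_{u\le t}\prod_{i\in\mathcal I}\Delta M_i(u)$ for $|\mathcal I|\ge2$. Almost surely the latter sum is carried by the countably many atoms of the $\Lambda_i$. At each atom the jumps $\Delta M_i$ are centered and independent given the past, so $M_{\mathcal I}$ is a martingale. Thus $Z$ is a nonnegative local martingale and $EZ(\infty)\le1$. The inequality $1+y\le e^y$ gives the claim. For the last assertion take one subject, $c=\infty$ and $g=-\log2$. \qed

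\medskip
Define the grid
$$\mathcal T=\{r_0,\ldots,r_n\}\cup\{z_i+Q(j/n):1\le i\le n,\ 1\le j\le n^2\}.$$
An {\it extended contrast} is defined like a contrast, except that its direction is $\pm(\beta_0-b)$ and its windows have endpoints in $\mathcal T$. Extended contrasts are used only in the analysis.

\begin{lemma}\label{l3}
With probability at least $1-2e^{-\xi}$, the selected label has $(|A|+1)\log(pn)\le\Xi$, and every extended contrast at $b=\wh\beta$ with $K$ panels satisfies
\begin{equation}\label{basic}
\sum_i\int\phi_i\,d(\Lambda_i-H)\le2\sum_i\int\phi_i^2\,dH+B(\Xi+K\log n).
\end{equation}
\end{lemma}

\pf{Lemma \ref{l3}}
Condition on all $(X_i,C_i)$. For nonrandom $b$, panel membership is adapted and left-continuous, hence predictable. At $b=\beta_0$, apply Lemma \ref{l2} with $g_i=\log(w_i/\bar w)$ on the risk set. The $\Lambda_i$ coincide and the $e^{g_i}-1$ sum to zero over the risk set, so $Ee^{\ell(\beta_0,\phi)}\le1$. A panel and its coefficient can be chosen in at most $2n^4(n+1)^4\le n^9$ ways. With Lemma \ref{l1} this gives $\sum_\phi e^{-{\rm pen}(\phi)}\le1$. Therefore $\Gamma(\beta_0)\le\xi$ with probability at least $1-e^{-\xi}$. On this event, by Lemma \ref{l1}, the selected label satisfies
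\begin{equation}\label{sel}
\Gamma(\wh\beta)+|A|\log(pn)\le\xi+d\log(pn).
\end{equation}

Next fix a label. Its equations involve a set $\mathcal I$ of at most $2|A|+2$ subjects. Condition also on their errors, and suppose that the label produces a candidate $b$, which is now nonrandom. Fix the indices that specify an extended contrast, and put
$$V_i=\int\phi_i\,d\Lambda_i-\delta_i\log w_i(r_i).$$
Lemma \ref{l2} with $g_i=\log(1-\phi_i)$ shows that $\exp(\sum_{i\notin\mathcal I}V_i)$ has conditional mean at most one. For $i\in\mathcal I$ we have $V_i\le\Lambda(\epsilon_i)/2+\log(3/2)$. So $\exp(\sum_iV_i)$, taken to be zero when no candidate is produced, has mean at most $3^{|\mathcal I|}$. An extended panel and its coefficient can be chosen in at most $n^{13}$ ways. By Markov's inequality and a union bound, with probability at least $1-e^{-\xi}$,
\begin{equation}\label{dev}
\sum_iV_i\le B\{(|A|+1)\log(pn)+K\log n\}+\xi
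\end{equation}
for all candidates and all extended contrasts.

Finally, $\log y\le y-1$ and $w_i-1\le\phi_i+2\phi_i^2$ give
$$\sum_i\delta_i\log w_i(r_i)\le\ell(b,\phi)+\sum_i\int(\phi_i+2\phi_i^2)\,dH.$$
Moving each window endpoint down to the nearest $r_j$ leaves $\ell$ unchanged and produces an ordinary contrast with $s\le d+|A|+1$. Thus $\ell(\wh\beta,\phi)\le\Gamma(\wh\beta)+3(d+|A|+1)\log(pn)+10K\log n$. Combining this with (\ref{sel}) and (\ref{dev}) proves the lemma. \qed

\medskip
From now on $H$ refers to $b=\wh\beta$. Let $L$ range over $\{1,2,4,\ldots\}$ and $m$ over $\{1,1/2,1/4,\ldots\}$. Define
$$M_L^\pm(z,r)=\sup\big[\pm\{\Lambda(u-z)-H(u)\}:\ u\le r,\ H(u)\le L\big]$$
and $M_L=\max(M_L^+,M_L^-)$. The next lemma is deterministic and is the core of the proof.

\begin{lemma}\label{l4}
Suppose that (\ref{basic}) holds for all extended contrasts. Fix $L$ and a sign, and let $\cN_m=\#\{i:M_L^\pm(z_i,r_i)>2m\}$. Then
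$$\sum_mm^2\cN_m\le BL(\Xi+\log^4n).$$
\end{lemma}

\pf{Lemma \ref{l4}}
Number the subjects by their ranks in the direction $\pm(\beta_0-\wh\beta)$ and put $D_i=\pm(\Lambda_i-H)$. Then
$$D_1(u)\ge D_2(u)\ge\cdots\ge D_n(u)\quad\text{for every }u,$$
and $D_i(u)$ is finite for $u\le r_i$. The {\it gain} of a panel is
$$G(\cP)=\sum_i\int I\{i\in\cP(u)\}\,dD_i(u).$$

{\it Step 1: Replacement.} Consider a panel of size $k$ with band $(i',i'']$, $i'\ge1$, and window $(t',t'']$, $t'\le t''$. If at least $k$ subjects of the band are at risk at $t''$, then
\begin{equation}\label{rep}
G(\cP)\ge k\{D_{i''}(t'')-D_{i'}(t')\}.
\end{equation}
This is trivial if $t'=t''$. Otherwise split the window into intervals of constant membership. On each of them the gain is the increment of the sum of $D_i$ over the members. When the membership changes, the $j$th smallest rank in the panel cannot decrease for any $j\le k$, so the change cannot increase this sum. The gain is therefore at least the final sum minus the initial sum, which gives (\ref{rep}).

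{\it Step 2: Times of large error.} Let $J=\lceil\log_2n\rceil$ and define the integer $l(m)$ by $2^{l(m)}=16L/m$. The values of $m$ with $\cN_m<3\cdot2^{l(m)}$ contribute at most $\sum_m48Lm=96L$, and we discard them. For a retained $m$, let $n_m$ be the largest power of two not exceeding $\cN_m/3$. Then $2^{l(m)}\le n_m\le n/3$ and $\cN_m\le6n_m$. In particular $m\ge1/n$, $l(m)\le J$, and at most $J$ values are retained.

Fix a retained $m$, and let $i_1<\cdots<i_{\cN_m}$ be the subjects counted by $\cN_m$. Each such subject $i$ has a time $u\le r_i$ with $H(u)\le L$ and $D_i(u)>2m$. We may replace $u$ by a grid time $t\le u$ with $D_i(t)>m$. For the minus sign, move $u$ down to the nearest $r_j$. For the plus sign, take $t=z_i+Q(j/n)$ with $j=\lfloor n\{H(u)+2m\}\rfloor\le n^2$.

Let $t_j$ be the earliest of the grid times chosen for $i_j,i_{j+1},\ldots$, and let $t_0=-\infty$. Because the $D_i$ are ordered,
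$$t_1\le t_2\le\cdots,\qquad t_j\le r_{i_j},\qquad H(t_j)\le L,\qquad D_{i_j}(t_j)>m.$$

{\it Step 3: A tree of panels.} For $0\le l\le l(m)$ put $k_l=n_m2^{-l}$. The tree has the single node $0$ at level $0$. A node $a'$ at level $l-1$ has the two children $a'+2k_l$ and $a'+3k_l$. By induction, the $2^l$ nodes $a$ at level $l$ are distinct multiples of $k_l$ with $a+3k_l\le3n_m\le\cN_m$. Give node $a$ the value
$$W_l(a)=D_{i_{a+k_l}}(t_a),\qquad\text{so that }W_0(0)=0.$$

Let $a$ be a node at level $l\ge1$ with parent $a'$. Since $a\ge a'+k_{l-1}$, we have $D_{i_a}(t_{a'})\le W_{l-1}(a')$. If $l<l(m)$, attach to $a$ the panel of size $k_l$ with band $(i_a,i_{a+k_l}]$ and window $(t_{a'},t_a]$. The subjects $i_{a+1},\ldots,i_{a+k_l}$ are at risk at $t_a$, so (\ref{rep}) gives
\begin{equation}\label{inner}
G(\cP)\ge k_l\{W_l(a)-W_{l-1}(a')\}.
\end{equation}

If $l=l(m)$, write $k=k_l$, $W=W_{l-1}(a')$, $t'=t_{a'}$ and $t''=t_{a+k}$. For the plus sign, attach the panel of size $k$ with band $(i_a,i_{a+k}]$ and window $(t',t'']$. For the minus sign, attach an empty panel. We claim that in both cases
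\begin{equation}\label{leaf}
G(\cP)\ge k(m-W)-k\{H(t'')-H(t')\}.
\end{equation}
For the minus sign, this follows from $m<D_{i_a}(t_a)\le W+H(t'')-H(t')$.

For the plus sign, fix $y$ with $W+H(t')<y\le m+H(t')$. For $i$ in the band let $s_i(y)=\inf\{u:\Lambda_i(u)\ge y\}$. These times exceed $t'$ and are nondecreasing in $i$. Call $i$ successful if $s_i(y)\le r_i\wedge t''$. The $k$ subjects $i_{a+1},\ldots,i_{a+k}$ are successful. If $i$ is successful, so is every earlier subject of the band who is at risk at $s_i(y)$. Hence each of the first $k$ successful subjects belongs to the panel at its own time $s_i(y)$. A change of variables gives
$$\sum_i\int I\{i\in\cP(u)\}\,d\Lambda_i(u)=\int_0^\infty\sum_iI\{i\in\cP(s_i(y))\}\,dy\ge k(m-W).$$
The corresponding integral against $dH$ is at most $k\{H(t'')-H(t')\}$. This proves (\ref{leaf}).

At a given level the bands are disjoint. Since $a'\ge a-3k_l$, any time lies in at most four of the intervals $(t_{a'},t_{a+k_l}]$ of that level. Let $G_{m,l}$ be the total gain at level $l$. When (\ref{inner}) and (\ref{leaf}) are summed over the tree, the values $W$ cancel and we obtain
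\begin{equation}\label{tel}
\sum_{l=1}^{l(m)}G_{m,l}\ge mn_m-4k_{l(m)}L=\tfrac34mn_m.
\end{equation}

{\it Step 4: Testing one level at a time.} Put $V=\sum_mm^2n_m$, summed over the retained $m$. For $1\le l\le J$, let $\omega_l=\min(l^2,J)$ and $\lambda_l=2^l/(512L\omega_l)$. Let $h_{m,l}(i,u)\in\{0,1\}$ indicate membership of a level-$l$ panel in the tree for $m$. Define
$$\phi_i(u)=\pm\lambda_l\sum_mm\,h_{m,l}(i,u),\qquad G_l=\sum_mm\,G_{m,l},$$
where the sums run over the retained $m$ with $l(m)\ge l$. The coefficient $\lambda_lm$ is the reciprocal of the integer $32\omega_l2^{l(m)-l}\le n^3$, and $|\phi_i|\le1/16$. Unless the sum is empty, in which case $G_l=0$, $\phi$ is an extended contrast with at most $2^lJ$ panels, and the truncation is inactive.

As the $m$ are distinct powers of two, $(\sum_mmh_{m,l})^2\le4\sum_mm^2h_{m,l}$. Also $\sum_ih_{m,l}(i,u)\le4n_m2^{-l}$, and $H\le L$ on every window. Hence $\sum_i\int\phi_i^2dH\le16\lambda_l^2L2^{-l}V$. The left side of (\ref{basic}) equals $\lambda_lG_l$, so
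$$G_l\le\frac V{16\omega_l}+BL\omega_l(2^{-l}\Xi+J\log n).$$
We have $\sum_l\omega_l^{-1}\le3$, $\sum_l\omega_l2^{-l}\le6$ and $\sum_l\omega_l\le J^2$. With (\ref{tel}) this gives
$$\tfrac34V\le\sum_lG_l\le\tfrac3{16}V+BL(\Xi+J^3\log n).$$
The lemma follows because $\cN_m\le6n_m$. \qed

\medskip
We next pass from the sample to new subjects. For fixed $b$, let $\nu_b$ be the sum over $i$ of the laws of $(X_i^\T(\beta_0-b),\,Y_i^*-X_i^\T b)$. It is a measure of mass $n$ on the $(z,r)$ plane.

\begin{lemma}\label{l5}
With probability at least $1-3e^{-\xi}$, simultaneously for all $L$,
$$\int\min(1,M_L)^2\,d\nu_{\wh\beta}\le BL(\Xi+\log^4n).$$
\end{lemma}

\pf{Lemma \ref{l5}}
A quadrant is a product of two half-lines, open or closed, where $\emptyset$ and $\mathbb R$ count as half-lines. We first show that with probability at least $1-e^{-\xi}$,
\begin{equation}\label{gen}
\nu_b(E)\le2\#\{i:(z_i,r_i)\in E\}+B\{(|A|+1)\log(pn)+K\log n+\xi\}
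\end{equation}
for every candidate $b$, every $K$, and every union $E$ of $K$ quadrants in the coordinates $(z,r)$ or in the coordinates $(z,r-z)$.

Fix a label and condition on the subjects in its set $\mathcal I$. Then $b$ is fixed. The other points are independent, and their laws sum to a measure $\nu'$ with $\nu_b(E)\le\nu'(E)+|\mathcal I|$. For one coordinate and each integer $0\le j\le\nu'(\mathbb R^2)$, intersect all left half-lines of marginal measure at least $j$, and do the same with right half-lines. This gives at most $2n+2$ half-lines, and every half-line contains one of them with a difference of measure at most one.

Thus $E$ contains a set $E_0$ with $\nu'(E\setminus E_0)\le2K$, taken from a fixed family of at most $2(2n+2)^{2K}$ sets. The number $N$ of the other points in $E_0$ satisfies $\mathrm{E}\,e^{-N}\le e^{-\nu'(E_0)/2}$. Markov's inequality and a union bound over $E_0$, $K$ and the labels give (\ref{gen}).

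Now put $\eta=2m$. For each sign there is such a union $E^\pm$, with $K\le L/\eta+2$, for which
\begin{equation}\label{sand}
\{M_L^\pm>2\eta\}\subset E^\pm\subset\{M_L^\pm>\eta\}.
\end{equation}
For the plus sign, let $q_k=Q(k\eta)$. Take the union, over $1\le k\le L/\eta+2$ with $q_k$ finite, of
$$\{r-z\ge q_k,\ H(z+q_k)\le L,\ H(z+q_k)<(k-1)\eta\}.$$
The time $z+q_k$ gives the second inclusion. If $u$ witnesses $M_L^+>2\eta$, the least $k$ with $(k-1)\eta>H(u)$ has $k\eta<\Lambda(u-z)$. Then $z+q_k\le u$, which gives the first inclusion.

For the minus sign, let $u_k=\inf\{u:H(u)\ge(k+1)\eta\}$. Take the union, over $k\ge1$ with $u_k$ finite and $H(u_k)\le L$, of
$$\{r\ge u_k,\ \Lambda(u_k-z)<k\eta\}.$$
The time $u_k$ gives the second inclusion. If $u$ witnesses $M_L^->2\eta$, the least $k$ with $k\eta>\Lambda(u-z)$ has $(k+1)\eta<H(u)$. Then $u_k\le u$, which gives the first.

On the event of Lemma \ref{l3}, (\ref{gen}) and (\ref{sand}) yield
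$$\nu_{\wh\beta}(M_L^\pm>4m)\le2\cN_m+B\{\Xi+(L/m)\log n\}.$$
Since $\min(1,M)^2\le64\sum_mm^2I(M>4m)$ for $M\ge0$, Lemma \ref{l4} completes the proof. \qed

\medskip
Put
$$U(z,t)=\min\Big\{1,\ \sup_{u\le t}|\Lambda(u)-H(u+z)|\Big\},$$
and let $E_\epsilon$ denote expectation over a new error $\epsilon\sim F$, with the sample held fixed.

\begin{lemma}\label{l6}
For every $z$ and $-\infty\le t_0<t<\infty$,
$$|\wh S_0(t+z)-S_0(t)|\le|\wh S_0(t_0+z)-S_0(t_0)|+5E_\epsilon\{I(\epsilon>t_0)U(z,\epsilon\wedge t)\}.$$
\end{lemma}

\pf{Lemma \ref{l6}}
Let $D(u)=\Lambda(u)-H(u+z)$ and $u^*=\inf\{u:|D(u)|\ge1\}$. Then $|D|\le2$ up to and including $u^*$, and $|D(u^*)|\ge1$ if $u^*$ is finite. Let $f(u)$ be the product integral of $1-dH(\cdot+z)$ over $(u,t]$. For $t\le u^*$, the Duhamel equation (Gill and Johansen 1990) gives
$$S_0(t)-\wh S_0(t+z)=\{S_0(t_0)-\wh S_0(t_0+z)\}f(t_0)-\int_{(t_0,t]}S_0(u-)f(u)\,dD(u).$$
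Since $S_0(u-)=P(\epsilon\ge u)$, the integral equals $E_\epsilon\{I(\epsilon>t_0)\int_{(t_0,\epsilon\wedge t]}f\,dD\}$. The function $f$ is nondecreasing with values in $[0,1]$, so it is a mixture of indicators of intervals. The inner integral is therefore at most $2\sup_{u\le\epsilon\wedge t}|D(u)|\le4U(z,\epsilon\wedge t)$ in absolute value. This proves the claim with constant 4 when $t\le u^*$.

If $t>u^*$, put $t_1=\max(t_0,u^*)$. Both curves are nonnegative and nonincreasing, so their difference at $t$ is at most $S_0(t_1)+|\wh S_0(t_1+z)-S_0(t_1)|$. The second term is covered by the previous case, or else $t_1=t_0$. The first is at most the expectation in the lemma, because $U(z,\epsilon\wedge t)=1$ when $\epsilon>t_1$. \qed

\pf{Theorem \ref{t1}}
(i) Fix $(x,c)$, and put $z=x^\T(\beta_0-\wh\beta)$ and $c'=c-x^\T\beta_0$. Lemma \ref{l6} with $t_0=-\infty$ gives
$$\sup_{t\le c}|\wh S(t\mid x)-S_0(t-x^\T\beta_0)|\le5E_\epsilon U(z,\epsilon\wedge c').$$
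Let $L(\epsilon)$ be the least power of two that is at least $\Lambda(\epsilon)+2$. By Lemma \ref{l2}, $EL(\epsilon)^2\le B$. For $u\le\epsilon\wedge c'\wedge u^*$ we have $H(u+z)\le\Lambda(u)+2\le L(\epsilon)$. Hence $U(z,\epsilon\wedge c')\le\min\{1,M_{L(\epsilon)}(z,r)\}$, where $r=z+(\epsilon\wedge c')$. By the Cauchy--Schwarz inequality,
$$\{E_\epsilon U(z,\epsilon\wedge c')\}^2\le B\sum_LL^{-2}E_\epsilon\min\{1,M_L(z,r)\}^2.$$
Integrate with respect to $n^{-1}\sum_iP_i$ and apply Lemma \ref{l5}. Since $\sum_LL^{-1}=2$, we obtain $n\cL(\wh S)\le B(\Xi+\log^4n)$. Replacing $\xi$ by $\xi+\log3$ proves (i).

(ii) Fix $(\beta,G)$. Let $P^\circ$ be the AFT model with these parameters and the same $P_i$, and let $\cL^\circ$ be the loss (\ref{loss}) measured against its survival curves. Put $a=(\|\beta\|_0+1)\log(pn)+\log^4n$. With $B_1$ the constant of part (i), we have $E^\circ\exp\{(n\cL^\circ/B_1-a)/2\}\le2$. The variational inequality $EV\le{\rm KL}(P\,\|\,P^\circ)+\log E^\circ e^V$, applied to the laws of $(X_i,C_i,Y_i^*,\delta_i)_{i\le n}$, gives
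$$nE\cL^\circ\le B_1\{a+2\log2+2n\mathcal K(\beta,G)\}.$$
Given $C_i=c$, the events $\{Y_i\le t\}$ and $\{Y_i^*\le t,\delta_i=1\}$ agree for $t\le c$. By Pinsker's inequality, the squared uniform distance on $(-\infty,c]$ between the true curve and the model curve is at most half the conditional divergence. So $\cL\le2\cL^\circ+\mathcal K(\beta,G)$, and (ii) follows. \qed

\pf{Theorem \ref{t2}}
We use two facts from Massart (2007, Lemma 4.10 and Corollary 2.18). First, for $p\ge4d$ there are $N\ge2$ vectors in $\{0,1\}^p$, each with $d$ ones, whose Hamming distances are at least $d/2$, with $\log N\ge0.2\,d\log(p/d)$. Second, if $N\ge2$ laws have pairwise divergences at most $(\log N)/2$, every test among them errs with probability at least $1/4$ under one of them.

Multiply these vectors by $a$, where $a^2=\log(p/d)/(20n\pi)$. This gives coefficient vectors with a common Euclidean norm, which is at most one. Let $X\sim N(0,I_p)$ and $\epsilon\sim N(\log\tau,1)$. Independently, let $C=\infty$ with probability $\pi$ and $C=-M$ otherwise. As $M\to\infty$, the divergence between two of the sample laws tends to $n\pi\|\beta-\beta'\|_2^2/2\le n\pi a^2d$. For large $M$ it is thus at most $(\log N)/2$.

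Here $u_\beta(x)=\tau g(x^\T\beta)$, where $g(y)=E\min(e^{y+Z},1)$ with $Z$ standard normal. The derivative $g'$ is positive, continuous and bounded. Gaussian integration by parts gives $E\{Xg(X^\T\beta)\}=\beta\,Eg'(X^\T\beta)$. The last factor is the same for all our vectors and exceeds a universal positive constant. By Bessel's inequality,
$$\|u_\beta-u_{\beta'}\|^2\ge c\tau^2\|\beta-\beta'\|_2^2\ge c\tau^2a^2d/2.$$
Applying the testing bound to the $u_\beta$ nearest to $\widetilde u$ proves the first claim. The second follows from the case $\pi=1$ and (\ref{rmst}), which holds for any forecast. \qed

\pf{Theorem \ref{t3}}
In this proof constants may depend on $v$ and $\sigma$.

(i) For a new $X$, let $W=X^\T\beta_0$ and $Z=X^\T(\beta_0-\wh\beta)$. Apply Lemma \ref{l5} with $\xi=\log(3n)$ and the least $L\ge1+\log n$. By (C2)(iii), with probability at least $1-1/n$ the sample satisfies
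\begin{equation}\label{rho}
E_{X,\epsilon}\,U(Z,\epsilon\wedge(-W))^2\le\rho,
\end{equation}
where $\rho$ is nonrandom and $d/n\le\rho\le n^{o(1)}d/n$. We work on this event.

We first bound the standard deviation of $Z$. The event $\{-W\ge3\sigma+1\}$ has probability at least a constant $c_0>0$. By (\ref{rho}), Markov's inequality and Lemma \ref{l6}, the set
$$\mathcal Z=\Big\{z:\sup_{t\le3\sigma+1}|\wh S_0(t+z)-S_0(t)|\le B_1\sqrt\rho\Big\}$$
has $P(Z\in\mathcal Z)\ge c_0/2$ for a suitable constant $B_1$. Let $z<z'$ belong to $\mathcal Z$ and put $\zeta=\min(z'-z,1)$. Since $\wh S_0(t+z')\le\wh S_0(t+\zeta+z)$, we get $S_0(t)-S_0(t+\zeta)\le2B_1\sqrt\rho$ for $t\le3\sigma$. The interval $(-3\sigma,3\sigma]$ has $F$-measure at least $1/2$ and is covered by at most $(6\sigma+1)/\zeta$ intervals $(t,t+\zeta]$ of this kind. So for large $n$, $\mathcal Z$ has diameter at most $B\sqrt\rho$. As $Z$ is centered Gaussian, $EZ^2\le B\rho$.

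We turn to the intercept. Put $\chi=\min(1/2,R^2)$ and define $t_*>0$ by
$$t_*^2(\sigma^{-2}+v^{-2})/2=\log(1/\rho).$$
Then $t_*\to\infty$, $t_*=O(\sqrt{\log n})$, $e^{-t_*^2/(2\sigma^2)}=\rho^{R^2}$ and $e^{-t_*^2/(2v^2)}=\rho^{1-R^2}$. For integers $0\le j\le t_*$,
$$P(-W\ge j)\ge g_j:=1-\Phi(j/v)\ge n^{-o(1)}e^{-j^2/(2v^2)}.$$
With $\eta=\sqrt\rho\log n$, we have $P(|Z|>\eta)\le g_j/2$ for large $n$. By (\ref{rho}), there is therefore $z_j\in[-\eta,\eta]$ with $E_\epsilon U(z_j,\epsilon\wedge j)^2\le2\rho/g_j$.

Let $e(t)=|\wh S_0(t)-S_0(t)|$ and $\psi(t)=\wh S_0(t-\eta)-\wh S_0(t+\eta)$, so that $\int\psi\le2\eta$. Lemma \ref{l6} at $z_0$ gives $e(t)\le\psi(t)+B\sqrt\rho$ for $t\le0$. For $t\in(j-1,j]$, Lemma \ref{l6} at $z_j$ with $t_0=t-1$ and the Cauchy--Schwarz inequality give
$$e(t)\le e(t-1)+\psi(t)+\psi(t-1)+5\{2\rho S_0(j-2)/g_j\}^{1/2}.$$
By (C2)(ii), $S_0(j-2)/g_j\le n^{o(1)}\max(1,\rho^{2R^2-1})$ for $j\le t_*$, so the last term is at most $n^{o(1)}\rho^\chi$. Integration and induction give $\int_{j-1}^je\le n^{o(1)}\rho^\chi$ for $0\le j\le t_*$.

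We also have $S_0(\lfloor t_*\rfloor-1)\le n^{o(1)}\rho^{R^2}$. By monotonicity, both curves are then at most $n^{o(1)}\rho^\chi$ beyond $\lfloor t_*\rfloor$. Hence $\int_{-\log n}^{\log n}e\le n^{o(1)}\rho^\chi$. The part of $E\epsilon=\int\{S_0(t)-I(t<0)\}dt$ outside this range is $O(1/n)$. Together with $EZ^2\le B\rho$, this proves (i).

(ii) Let $X\sim N(0,I_p)$. First take normal errors with variance $\sigma^2$ and $C=0$. In the first $d$ coordinates, the ball of radius $c\sqrt{d/n}$ about $(v+1,0,\ldots,0)$ contains $2^d$ points separated by at least half its radius. Censoring cannot increase divergence. For small $c$, the testing bound used for Theorem \ref{t2} therefore gives a lower bound of order $d/n$ with probability at least $1/4$. It remains to prove the bound $n^{-o(1)}(d/n)^{2R^2}$.

Now define $t_*>1$ and $q$ by
$$\frac{(t_*-1)^2}2(\sigma^{-2}+v^{-2})=\log\frac{20n}d,\qquad q=\exp\Big\{-\frac{(t_*+2)^2}{2\sigma^2}\Big\}.$$
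Then $q=n^{-o(1)}(d/n)^{R^2}$. Let $\beta_0=(v,\theta^\T,0,\ldots,0)^\T$, where $\theta$ has the prior $N(0,\varrho^2I_{d-1})$ and is absent if $d=1$. Let $0<\zeta<1/2$. We compare two hypotheses $h=0,1$.

Under hypothesis $h$, the error is uniform on $[-\sigma,\sigma]$ with probability $1-q$, equals $t_*$ with probability $a_hq$, and is otherwise uniform on $[t_*+1,t_*+2]$. Independently, with probability $b_h$, a subject is assigned the dropout time $X^\T\beta_0+t_*+(-1)^h\zeta$. The censoring time is the minimum of $0$ and the dropout time, if there is one. Take
$$(a_0,b_0)=(1/2,1/2),\qquad(a_1,b_1)=(2/3,1/4).$$
Conditions (C1)--(C2) hold for every $\theta$. The two values of $E\epsilon$ differ by $q/4$. Since $EX=0$, any two mean functions from different hypotheses are at distance at least $q/4$.

Ignore the censoring at $0$ for the moment. For large $n$, each subject has an early failure, a failure at residual time $t_*$, a dropout, or a late failure. Under both hypotheses these four types have probabilities $1-q$, $q/2$, $q/4$ and $q/4$. Call the two middle types {\it exceptional}. Reveal all covariates, all types and all event times, except the times of exceptional subjects with $vX_{i1}+t_*>1$. Suppose $\max_i|(X_{i2},\ldots,X_{id})\theta|\le1/2$. Then the hidden times are positive, so the actual data are a fixed function of the revealed data. Choose $\varrho$ so small that this event has probability at least $19/20$.

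The number of exceptional subjects with revealed times has mean at most $nq\{1-\Phi((t_*-1)/v)\}\le d/20$. It is therefore at most $d-1$ with probability at least $19/20$. In that case their vectors $(X_{i2},\ldots,X_{id})$ are almost surely linearly independent. Given the covariates and types, the revealed times then have a joint Lebesgue density. Indeed, the exceptional times are an affine function of $\theta$ of full rank, and the others carry independent continuous errors.

Under the two hypotheses, these conditional laws are translates of one density, which does not depend on $\zeta$, by $\pm\zeta$ in the dropout coordinates. Translation is continuous in $L^1$, so their total variation distance tends to zero with $\zeta$. By dominated convergence, for small $\zeta$ the two mixture laws of the actual data are within total variation distance $1/2$. Any estimator therefore has $\|\widetilde\mu-\mu\|\ge q/8$ with probability at least $1/4$ for some $h$ and some $\theta$. \qed

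\end{document}
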